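# A Short Proof of the Error Bound for Dynamic Open-Set Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic open-set domain adaptation transfers knowledge from a labeled source task to a drifting target task that contains unknown classes. Its main guarantee, due to Wu and He (KDD 2022), bounds the newest target error by the historical errors, the $\mathcal{OS}$-divergence, a positive-unlabeled risk and an unspecified additive constant. We prove this theorem from one identity and one inequality, for every bounded loss, every hypothesis class and every discrepancy coefficient. The resulting constant is explicit and is attained. The original appendix arrives at a smaller constant, which a three-point example shows to be invalid in general. Our argument recovers that constant whenever the loss comparisons used in the original proof hold, and in two further standard settings.

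**CCS CONCEPTS:** Computing methodologies → Transfer learning; Theory of computation → Machine learning theory.

**KEYWORDS:** Open-Set Domain Adaptation, Positive-Unlabeled Learning, Error Bounds

## 1 INTRODUCTION

A deployed classifier often faces two changes at once: the classes it was trained on drift, and classes it has never seen begin to appear. Wu and He [7] formalized this problem as dynamic open-set domain adaptation. Their main result, [7, Theorem 4.4], is an upper bound on the error at the newest time stamp, and their `OuterAdapter` algorithm minimizes an empirical version of it.

The published proof treats the shared and unknown classes separately. It then moves each part across time stamps through a chain of comparisons between losses and divergences. We observe that the split is unnecessary. After subtracting the loss against the label "unknown", we are left with a function that vanishes on the unknown class. Only the mean of this one function has to be moved.

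Our contributions are the following.

- **Proof:** We derive [7, Theorem 4.4] in a few lines, with no added assumption and with an explicit constant (Lemma 4.2 and Theorem 4.3).
- **Constants:** We give three sufficient conditions for the particular constant reached in the appendix of [7] (Corollary 4.4).
- **Tightness:** We show that our constant is attained, and that the constant in that appendix cannot hold without some added condition (Theorem 4.5).

Section 2 discusses earlier work, and Section 3 recalls the theorem. Section 4 states our results, and Section 5 concludes. All proofs are in the appendix, where A.1 and A.2 form the entire proof of the main theorem.

## 2 RELATED WORK

Two lines of research bear on our argument.

### 2.1 Open-Set Domain Adaptation

Ben-David et al. [1] bounded closed-set target errors by the variation distance and by the $\mathcal H\Delta\mathcal H$-divergence. Our one inequality is the standard estimate behind the first of these bounds. Wu and He [6] introduced the $\mathcal C$-divergence by restricting the joint variation distance to events defined by hypotheses.

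For static open-set adaptation, Fang et al. [3] proved a bound for symmetric losses that satisfy the triangle inequality. They also estimate the shared and unknown parts separately. Zhang et al. [9] combined positive-unlabeled learning with a joint error term. Neither result concerns the $\mathcal{OS}$-divergence, and the only earlier proof of [7, Theorem 4.4] that we know of is the original one.

### 2.2 Positive-Unlabeled Learning

Rewriting a risk through a difference of two losses is an established device in positive-unlabeled (PU) learning [2], with multi-class versions in [8, 10]. Shu et al. [5, Theorem 1] state it for arbitrary losses, and [7, Lemma 4.3] gives it for tasks without distribution shift. The first line of our proof is this known rewriting. Our simplification is to apply it to the newest task before making any estimate, and to keep the difference of losses intact afterwards.

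## 3 PRELIMINARIES

This section fixes the setting and the statement to be proved.

### 3.1 Notation

Let $\mathcal X$ be the input space. The label set $\mathcal Y$ consists of $C$ shared classes and one unknown class $u$, written $C+1$ in [7]. When $C=2$, the shared labels are $0$ and $1$. Let $\mathcal H$ be a nonempty class of measurable maps $\mathcal X\to\mathcal Y$, and let $\mathcal L$ be a loss on $\mathcal Y\times\mathcal Y$.

The tasks are distributions $\mathbb P^{t_0},\dots,\mathbb P^{t_{N+1}}$ on $\mathcal X\times\mathcal Y$, with $t_0$ the source. We abbreviate as follows.

- $P=\mathbb P^{t_{N+1}}$ is the newest task, and $\lambda=P(y\ne u)=1-\pi^{t_{N+1}}_{C+1}$.
- $S_j=\mathbb P^{t_j}_{\le C}$, for $0\le j\le N$, and $T=\mathbb P^{t_{N+1}}_{\le C}$ are the tasks conditioned on $y\neq u$.
- $U$ is the law of $x$ under $P$ given $y=u$.

As in [7], these conditional distributions are taken to exist. For weights $\alpha_0,\dots,\alpha_N\ge0$ with sum $1$, put

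$$\epsilon_{t_{N+1}}(h)=\mathbb E_P\,\mathcal L(h(x),y),\qquad R_j(h)=\mathbb E_{S_j}\mathcal L(h(x),y),$$

$$\Delta_{PU}=\mathbb E_P\,\mathcal L(h(x),u)-\lambda\sum_j\alpha_j\,\mathbb E_{S_j}\mathcal L(h(x),u).$$

The divergences are

$$
\begin{aligned}
d_{TV}(S_j,T)&=\sup_{A\text{ measurable}}|S_j(A)-T(A)|,\\
d_{\mathcal C}(S_j,T)&=\sup_{h\in\mathcal H}|S_j(A_h)-T(A_h)|,\\
d_{\mathcal H\Delta\mathcal H}(S_j,U)&=\sup_{h,h'\in\mathcal H}|S_j(h\ne h')-U(h\ne h')|,\\
d_{\mathcal{OS}}(S_j,P)&=d_{\mathcal C}(S_j,T)-\rho\, d_{\mathcal H\Delta\mathcal H}(S_j,U),
\end{aligned}
$$

where $\rho>0$ is the discrepancy coefficient.

Two forms of the event $A_h$ occur in [7]. Its Definition 4.2 has the *binary form* $\{h(x)=1,y=1\}\cup\{h(x)\ne1,y=0\}$. Its proof uses the *agreement form* $\{h(x)=y\}$, which makes sense for any $C$. For $C=2$ they differ only where $h$ predicts $u$. Our results hold for both forms unless one is named.

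### 3.2 Problem Definition

The statement to be proved is [7, Theorem 4.4]: if $|\mathcal L|\le M$, then for all $h\in\mathcal H$ and all weights $\alpha$ there is $\rho>0$ such that

$$\epsilon_{t_{N+1}}(h)\le\lambda\Big(\sum_{j=0}^N\alpha_jR_j(h)+4M\sum_{j=0}^N\alpha_j\,d_{\mathcal{OS}}(S_j,P)\Big)+\Delta_{PU}+\mathrm{CONST},\tag{1}$$

where $\mathrm{CONST}$ is a constant.

### 3.3 Challenges

Every term in (1) is bounded, so a proof is informative only if it controls $\mathrm{CONST}$. The theorem leaves its value open, while [7, Appendix A.2] ends with $\rho=1/4$ and $\mathrm{CONST}=\lambda M$. That calculation uses the comparisons

$$
\begin{aligned}
\mathbb E_T\mathcal L(h(x),y)-\mathbb E_{S_j}\mathcal L(h(x),y)&\le M\,d_{\mathcal C}(S_j,T),\\
\mathbb E_{S_j}\mathcal L(h(x),u)-\mathbb E_T\mathcal L(h(x),u)&\le M\,d_{\mathcal C}(S_j,T).
\end{aligned}\tag{2}
$$

These do not follow from $|\mathcal L|\le M$, because the events $A_h$ can miss a shift that the loss detects. A valid constant must account for this missed shift.

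## 4 GENERALIZATION ERROR BOUNDS

We first express the target error exactly, and then bound the single remainder term.

### 4.1 An Exact PU Decomposition

**Definition 4.1 (Composite Loss).** Following [2, 5], for $h\in\mathcal H$ let

$$g_h(x,y)=\mathcal L(h(x),y)-\mathcal L(h(x),u).$$

**Lemma 4.2.** *For all $h\in\mathcal H$ and all weights $\alpha$,*

$$\epsilon_{t_{N+1}}(h)=\lambda\sum_j\alpha_jR_j(h)+\Delta_{PU}+\lambda\sum_j\alpha_j\big(\mathbb E_Tg_h-\mathbb E_{S_j}g_h\big).\tag{3}$$

**Remark.** The remainder in (3) does not involve $U$, since $\Delta_{PU}$ already accounts for the unknown class exactly. This is why the only fact we need about $d_{\mathcal H\Delta\mathcal H}$ is that it is at most $1$.

### 4.2 Error Bounds

We measure the shift missed by the $\mathcal C$-divergence by

$$\kappa=\max_{0\le j\le N}\big(d_{TV}(S_j,T)-d_{\mathcal C}(S_j,T)\big)\in[0,1].$$

**Theorem 4.3 (Upper Bound).** *Suppose $|\mathcal L|\le M$. For every $\rho>0$, every $h\in\mathcal H$ and all weights $\alpha$, inequality (1) holds with*

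$$\mathrm{CONST}=4M\lambda(\rho+\kappa).$$

**Remark.** (i) This proves [7, Theorem 4.4], with "every $\rho$" in place of "some $\rho$". The case $N=0$ is the static bound [7, Corollary 4.6].

(ii) The constant depends on neither $h$ nor $\alpha$, so it can be dropped when the bound is minimized. For a constant that is also independent of the tasks and of $\mathcal H$, take $\rho=1/4$ and $\mathrm{CONST}=5M$.

(iii) The proof in [7] relates $d_{\mathcal H\Delta\mathcal H}$ to the rejection rate of $h$, applies a triangle inequality, compares $d_{\mathcal H\Delta\mathcal H}$ with $d_{\mathcal C}$, and uses both lines of (2). None of these steps is needed here.

If $\kappa<1/4$, the choice $\rho=1/4-\kappa$ already gives $\mathrm{CONST}=\lambda M$. In the following cases, $\kappa$ can be removed altogether.

**Corollary 4.4.** *Suppose $|\mathcal L|\le M$. Under any one of the conditions below, (1) holds for every $\rho>0$ with $\mathrm{CONST}=4M\lambda\rho$. In particular, it holds with $\rho=1/4$ and $\mathrm{CONST}=\lambda M$.*

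*(a) The comparisons (2) hold for the given $h$ and all $j$.*

*(b) $C=2$, the label is a function of $x$ under each of $S_0,\dots,S_N,T$, and $\mathcal H$ is universal. That is, $\inf_{h\in\mathcal H}\nu(h\ne f)=0$ for every probability measure $\nu$ on $\mathcal X$ and every measurable $f:\mathcal X\to\{0,1\}$.*

*(c) $C=2$, $d_{\mathcal C}$ has the agreement form, $\mathcal L\ge0$, and both $\mathcal H$ and $\mathcal L$ are invariant under exchanging the two shared labels.*

**Remark.** Case (a) covers every instance on which the original calculation is valid. Case (b) allows the labeling function to change over time. Its condition on $\mathcal H$ is the universal approximation property of neural networks [4], which [7] also invokes. Case (c) includes the 0–1 loss with linear classifiers. The same symmetry of $\mathcal H$ is assumed in [6] to estimate $d_{\mathcal C}$.

Without further conditions, Theorem 4.3 cannot be improved in terms of its parameters.

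**Theorem 4.5 (Lower Bound).** *Fix $\lambda\in(0,1)$. There are instances with $N=0$, $C=2$ and $|\mathcal X|=3$ that have the following properties for every $\rho>0$.*

*(a) Given $M>0$ and $\kappa\in[0,1]$, one instance with these parameters attains equality in Theorem 4.3.*

*(b) In one instance with the 0–1 loss, where $M=1$, inequality (1) requires $\mathrm{CONST}\ge\lambda(1+4\rho)$.*

*(c) For the binary form, one instance with the 0–1 loss and with $\mathcal H$ the class of all maps requires $\mathrm{CONST}\ge\lambda(3/2+4\rho)$.*

**Remark.** By (b), the value $\mathrm{CONST}=\lambda M$ fails in general, whichever $\rho>0$ is chosen. This affects the value computed in the appendix of [7], and leaves the theorem as stated there intact. By (a) with $\kappa=1$, the least valid constant depending only on $M$, $\lambda$ and $\rho$ is exactly $4M\lambda(\rho+1)$.

## 5 CONCLUSION

The error bound for dynamic open-set domain adaptation follows from an exact PU decomposition and one estimate of a difference of means. The argument gives a sharp additive constant. It also identifies what this constant pays for: the separation term subtracted in the $\mathcal{OS}$-divergence, and the shift that the $\mathcal C$-divergence misses.

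## A APPENDIX

### A.1 Proof of Lemma 4.2

*Proof.* Since $g_h(x,u)=0$, we have $\mathbb E_Pg_h=\lambda\,\mathbb E_Tg_h$, that is,

$$\epsilon_{t_{N+1}}(h)=\mathbb E_P\,\mathcal L(h(x),u)+\lambda\,\mathbb E_Tg_h.$$

By the definitions of $R_j$ and $\Delta_{PU}$,

$$\lambda\sum_j\alpha_jR_j(h)+\Delta_{PU}=\mathbb E_P\,\mathcal L(h(x),u)+\lambda\sum_j\alpha_j\mathbb E_{S_j}g_h.$$

Subtract, and use $\sum_j\alpha_j=1$. □

### A.2 Proof of Theorem 4.3

*Proof.* Since $|g_h|\le2M$,

$$\mathbb E_Tg_h-\mathbb E_{S_j}g_h=\int_{-2M}^{2M}\big(T(g_h>z)-S_j(g_h>z)\big)\,dz\le4M\big(d_{\mathcal C}(S_j,T)+\kappa\big),\tag{4}$$

because the integrand is at most $d_{TV}(S_j,T)$. Since $d_{\mathcal H\Delta\mathcal H}\le1$, we also have $d_{\mathcal C}(S_j,T)\le d_{\mathcal{OS}}(S_j,P)+\rho$. Substitute into (3). □

### A.3 Proof of Corollary 4.4

*Proof.* By A.2, it suffices to prove (4) with $0$ in place of $\kappa$. Fix $j$ and write $S=S_j$.

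(a) Adding the two lines of (2) gives $\mathbb E_Tg_h-\mathbb E_Sg_h\le2M\,d_{\mathcal C}(S,T)$.

(b) Let $\nu$ be the average of the $x$-marginals of $S$ and $T$. Let $w(x,y)$ be the density of $T-S$ with respect to $\nu$ times counting measure on $\{0,1\}$. At almost every $x$, the density of $S$ vanishes at some label, and so does the density of $T$. Hence

$$\max_yw(x,y)\ge0\ge\min_yw(x,y).$$

Let $f(x)$ be the maximizing label, with ties resolved to $0$. Almost everywhere, $w\ge0$ on $A_f=\{f(x)=y\}$ and $w\le0$ off it. Therefore $T(A_f)-S(A_f)=d_{TV}(S,T)$. Replacing $f$ by $h'\in\mathcal H$ changes the left side by at most $2\nu(h'\ne f)$, which can be made arbitrarily small. Thus $d_{\mathcal C}(S,T)=d_{TV}(S,T)$ for every $j$, and $\kappa=0$.

(c) Let $\sigma$ exchange $0$ and $1$ and fix $u$. By assumption, $\sigma\circ h\in\mathcal H$ and $\mathcal L(\sigma z,\sigma y)=\mathcal L(z,y)$. On the shared classes, $g_h$ therefore depends only on whether $h$ predicts the correct label, the other shared label, or $u$. Call the three values $p,q,r$. They lie in $[-M,M]$ because $0\le\mathcal L\le M$, and

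$$g_h=r+(p-r)\mathbf 1_{A_h}+(q-r)\mathbf 1_{A_{\sigma\circ h}}\quad\text{on }\mathcal X\times\{0,1\}.$$

Hence $\mathbb E_Tg_h-\mathbb E_Sg_h\le(|p-r|+|q-r|)\,d_{\mathcal C}(S,T)\le4M\,d_{\mathcal C}(S,T)$. □

### A.4 Proof of Theorem 4.5

*Proof.* Let $\mathcal X=\{x_1,x_2,x_3\}$ and $P=\lambda T+(1-\lambda)\delta_{(x_3,u)}$. Listing values at $x_1,x_2,x_3$, define

$$h=(0,u,u),\qquad h'=(0,u,0).$$

In each instance below, $h,h'\in\mathcal H$, the source is concentrated at $x_1$, and $d_{\mathcal C}(S_0,T)=0$. The two hypotheses differ only at $x_3$, so $d_{\mathcal H\Delta\mathcal H}(S_0,U)=1$ and $d_{\mathcal{OS}}(S_0,P)=-\rho$. By (3), inequality (1) for $h$ is then equivalent to

$$\mathrm{CONST}\ge\lambda\big(4M\rho+\mathbb E_Tg_h-\mathbb E_{S_0}g_h\big).\tag{5}$$

(a) Take $\mathcal H=\{h,h'\}$ and

$$S_0=\delta_{(x_1,1)},\qquad T=(1-\kappa)\delta_{(x_1,1)}+\kappa\,\delta_{(x_2,1)}.$$

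Neither hypothesis ever predicts $1$, so $d_{\mathcal C}(S_0,T)=0$ in both forms, while $d_{TV}(S_0,T)=\kappa$. Let $\mathcal L(z,y)=M$ if exactly one of $z,y$ equals $u$, and $-M$ otherwise. Then $g_h(x_1,1)=-2M$ and $g_h(x_2,1)=2M$. The right side of (5) equals $4M\lambda(\rho+\kappa)$.

(b) Use the same instance with $\kappa=1$ and the 0–1 loss. Now $g_h(x_1,1)=0$ and $g_h(x_2,1)=1$, so (5) reads $\mathrm{CONST}\ge\lambda(4\rho+1)$.

As a direct check, $\epsilon_{t_1}(h)=\lambda$, $R_0(h)=1$ and $\Delta_{PU}=-\lambda$. With $\rho=1/4$ and $\mathrm{CONST}=\lambda$, inequality (1) would say $\lambda\le0$. The second line of (2) fails here, as it would say $1\le0$.

(c) Let $\mathcal H$ contain all maps. Let $S_0$ and $T$ be concentrated at $x_1$ and $x_2$ respectively, each with a uniform label in $\{0,1\}$. Every event of the binary form has probability $1/2$ under both, so $d_{\mathcal C}(S_0,T)=0$. For the 0–1 loss, $\mathbb E_{S_0}g_h=-1/2$ and $\mathbb E_Tg_h=1$. Thus (5) reads $\mathrm{CONST}\ge\lambda(4\rho+3/2)$. □
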